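# A Short Proof and a Correction of the Recovery Bound for Quantized Union-of-Subspaces Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang and Xiong stated an error bound of order $\sqrt{\xi d/m}$ for maximum likelihood recovery of quantized and corrupted data lying in $p$ subspaces of dimension $d$ in $\mathbb{R}^m$, where $\xi\ge1$ measures the imbalance of the clusters. This paper gives a short, self-contained proof based on Taylor's theorem and the inequalities of Jensen and Markov. It yields their bound, with the same constants and a smaller failure probability, whenever $\log p\le 6\xi d$. For every other $p$, it yields the bound with $\xi d$ replaced by $(\log p)/6$. Some such change is unavoidable: a one-bit example shows that the original statement, which does not restrict $p$, is false. The condition on $p$ is sharp up to the constant $6$.**

***Index Terms*—quantization, union of subspaces, maximum likelihood, Gaussian averaging.**

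## I. Introduction

A structured matrix can be estimated accurately even when each entry is observed only through a noisy quantizer. Guarantees of this kind are known for low-rank matrices [1], [5], also in the presence of sparse corruptions [6]. Wang, Wang and Xiong [10] considered an $m\times n$ matrix whose columns lie in a union of $p$ subspaces of dimension $d$. Their main result, [10, Theorem 1], bounds the root-mean-square error of a constrained maximum likelihood estimator by $\mathcal O(\sqrt{\xi d/m})$ plus corruption terms, regardless of $p$.

The proof in [10] matches the estimated clusters with the true ones and applies a sharp spectral norm theorem for random matrices to each matched block. This paper replaces both steps with one Gaussian integral. The resulting argument uses no random matrix theory, nuclear norm or covering number, and it imports no lemma.

The argument also accounts for the fact that the estimated clusters depend on the data. Choosing them adds a term of order $n\log p$ to the squared Frobenius error, and this term is missing from [10]. We show that it cannot be dropped. **Thus [10, Theorem 1] is false for unrestricted $p$, and we do not prove it in that form.** We prove it unchanged for $p\le e^{6\xi d}$, and for all $p$ when the estimated clusters agree with a fixed partition. In the remaining cases we prove it with $\xi d$ replaced by $(\log p)/6$.

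Section II describes the model and the earlier work. Section III proves the recovery bound and gives the counterexample. Section IV concludes. The only supporting lemma is proved in the Appendix.

## II. Problem Formulation and Related Work

### A. Mathematical model

The setting is that of [10]. Write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. The symbols $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_0$ denote the largest absolute entry, the sum of the absolute entries and the number of nonzero entries. Logarithms are natural.

The columns of the unknown matrix $L^*\in\mathbb R^{m\times n}$ form $p$ groups, each contained in its own $d$-dimensional subspace. Each group has between $m$ and $\xi n/p$ columns, so that

$$pm\le n,\qquad \xi\ge1. \tag{1}$$

The matrix $L^*$ has rank $r$ and satisfies $\|L^*\|_\infty\le\alpha_1$. Moreover, $L^*=L^*C^*$ for some $C^*$ with zero diagonal and at most $d$ nonzero entries per column. The corruption $E^*$ satisfies $\|E^*\|_\infty\le\alpha_2$ and $\|E^*\|_0\le s$. Put $X^*=L^*+E^*$.

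Independent noise with distribution function $\Phi$ is added to each entry of $X^*$, and the result is quantized with boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$. The observations $Y_{ij}\in[K]$ are therefore independent, with

$$P(Y_{ij}=l)=f_l(X^*_{ij}),\qquad f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).$$

As in [10], each $f_l$ is positive and twice differentiable for $|x|\le\alpha_1+\alpha_2$, and the constants

$$\gamma_\alpha=\min_{l}\inf_{|x|\le\alpha_1+\alpha_2}(-\log f_l)''(x),\qquad L_\alpha=\max_l\sup_{|x|\le\alpha_1+\alpha_2}|(\log f_l)'(x)|$$

are positive and finite. This holds for Gaussian and logistic noise.

### B. Related work

The Taylor expansion of the likelihood that opens our proof comes from [1], [6], [10]. In [10, Lemma 2], its linear term is then bounded using a spectral norm theorem that goes back to [3]. Two steps of that lemma are not justified when the estimated and true clusters differ:

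- Step (d) applies a bound for a fixed set of columns to a set that depends on $Y$.
- The next line treats the sum of the squared blockwise errors as $\|\hat L-L^*\|_F^2$, where $\hat L$ is the estimate. In that sum, a misassigned column contributes the squared norms of its true and estimated values, rather than the squared norm of their difference.

Our replacement is an instance of the PAC-Bayesian method. The Gaussian perturbation of both arguments of a bilinear form, with the accompanying variance computation, is taken from Catoni and Giulini [2, Proposition 4.1]. Zhivotovskiy [11, Section 2.1] explains how this method replaces nets. Priors on matrix factors have been used for matrix completion in [9] and for its one-bit version in [4]. Centering at the nearest point of a model is a standard device, used for example in [7, Section 6]. Subtracting a quadratic term from a linear process is the offset technique of [8]. What we add is a combination of these devices that treats all clusterings at once and preserves the constants of [10].

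A cost of $n\log p$ for unknown labels is known in the minimax rate for Gaussian mixtures [7, Remark 2]. That result does not itself refute [10, Theorem 1], which concerns only minimizers satisfying Assumption 1 below. Our counterexample verifies this assumption.

## III. Recovery from Quantized and Corrupted Measurements

Let $F(X)=-\sum_{ij}\log f_{Y_{ij}}(X_{ij})$. The estimator $(\hat L,\hat E,\hat C)$ of [10] is any global solution of

$$\min\ F(L+E)\quad\text{s.t. }(L,E,C)\in\mathcal S_f, \tag{2}$$

where, with $c_j$ denoting the $j$th column of $C$,

$$\begin{aligned}\mathcal S_f=\{(L,E,C):\ &L=LC,\ \operatorname{rank}(L)\le r,\ \|L\|_\infty\le\alpha_1,\ \|E\|_\infty\le\alpha_2,\\ &\|E\|_0\le s,\ \|c_j\|_0\le d,\ C_{jj}=0\ \ \forall j\in[n]\}.\end{aligned}$$

Put $\hat X=\hat L+\hat E$. The hypothesis of [10] on the minimizer is the following.

**Assumption 1:** The columns of $\hat L$ can be divided into $p$ groups, each spanning a space of dimension at most $d$ and each having between $m$ and $\xi n/p$ members.

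Theorem 1 of [10] asserts that there are constants $C_1,C_2>0$ such that, with probability at least $1-C_1e^{-2C_2\xi n/p}$, every global minimizer obeying Assumption 1 satisfies

$$\frac{\|\hat X-X^*\|_F}{\sqrt{mn}}\le\min\Big(2\alpha_1+2\alpha_2\sqrt{\tfrac{s}{mn}},\ U_\alpha\Big), \tag{3}$$

$$\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}\le\min\Big(2\alpha_1+2\alpha_2\sqrt{\tfrac{s}{mn}},\ U_\alpha+2\alpha_2\sqrt{\tfrac{s}{mn}}\Big), \tag{4}$$

where

$$U_\alpha=\max\left(\frac{16.08L_\alpha\sqrt{\xi d}}{\gamma_\alpha\sqrt m},\ \sqrt{\frac{32.16\alpha_2L_\alpha\sqrt{\xi dns}+8\alpha_2sL_\alpha}{\gamma_\alpha mn}}\right). \tag{5}$$

To state our result, call a map $\pi:[n]\to[p]$ a *labeling*. Let $\mathcal M_\pi$ be the set of $m\times n$ matrices in which, for each $i\in[p]$, the columns with label $i$ span a space of dimension at most $d$. This set is closed and invariant under scaling. Assumption 1 implies that $\hat L\in\mathcal M_\pi$ for one of the $p^n$ labelings.

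**Theorem 1.** *(a) Let $\mathcal P$ be a nonempty, nonrandom set of labelings, let $t>0$, and put*

$$H=3d(n+pm)+\log|\mathcal P|+t. \tag{6}$$

*With probability at least $1-e^{-t}$, every global minimizer of (2) with $\hat L\in\bigcup_{\pi\in\mathcal P}\mathcal M_\pi$ satisfies*

$$\|\hat X-X^*\|_F^2\le\frac{64L_\alpha^2H}{5\gamma_\alpha^2}+\frac{16\alpha_2sL_\alpha}{5\gamma_\alpha}. \tag{7}$$

*(b) If $\log p\le6\xi d$, then with probability at least $1-e^{-\xi dn/10}$, every global minimizer of (2) obeying Assumption 1 satisfies (3) and (4). In particular, one may take $C_1=1$ and $C_2=1/20$.*

*Proof:* (a) Let $Z=-\nabla F(X^*)/L_\alpha$. Its entries are independent and lie in $[-1,1]$. They are centered, because $\sum_lf_l=1$ gives $L_\alpha\mathbb EZ_{ij}=\sum_lf_l'(X^*_{ij})=0$. By Taylor's theorem, every $X$ with $\|X\|_\infty\le\alpha_1+\alpha_2$ satisfies

$$\frac{\gamma_\alpha}{2}\|X-X^*\|_F^2\le F(X)-F(X^*)+L_\alpha\langle Z,X-X^*\rangle. \tag{8}$$

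The true triple is feasible, so $F(\hat X)\le F(X^*)$. Also $\|\hat E\|_1\le\alpha_2s$, and the partial derivatives of $F$ are bounded by $L_\alpha$ in absolute value on this box. Hence

$$\langle Z,\hat E\rangle\le\alpha_2s,\qquad F(\hat L)\le F(\hat X)+\alpha_2sL_\alpha\le F(X^*)+\alpha_2sL_\alpha.$$

Put $\rho=\max(\|\hat X-X^*\|_F,\|\hat L-X^*\|_F)$. Applying (8) to $\hat X$ and to $\hat L$ gives

$$\frac{\gamma_\alpha}{2}\rho^2\le L_\alpha\langle Z,\hat L-X^*\rangle+\alpha_2sL_\alpha. \tag{9}$$

Let $\lambda=\gamma_\alpha/(4L_\alpha)$, and apply Lemma 1 of the Appendix with the fixed center $X=\lambda X^*$. Its conclusion is uniform in $M$, so we may take $M=\lambda\hat L$. With probability at least $1-e^{-t}$, this gives

$$L_\alpha\langle Z,\hat L-X^*\rangle\le\frac{3\gamma_\alpha}{16}\rho^2+\frac{4L_\alpha^2H}{\gamma_\alpha}.$$

Substituting into (9) and solving for $\rho^2$ proves (7).

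(b) Let $\mathcal P$ consist of all labelings, and let $t=\xi dn/10$. By (1), $H\le12.1\,\xi dn$. Since $64\times12.1<3\times16.08^2$, (7) yields

$$\frac{\|\hat X-X^*\|_F^2}{mn}\le\frac35\cdot\frac{16.08^2L_\alpha^2\xi d}{\gamma_\alpha^2m}+\frac25\cdot\frac{8\alpha_2sL_\alpha}{\gamma_\alpha mn}\le U_\alpha^2.$$

The remaining bounds in (3) and (4) follow from the triangle inequality, because $\|\hat L-L^*\|_F\le2\alpha_1\sqrt{mn}$ and $\|\hat E-E^*\|_F\le2\alpha_2\sqrt s$. ∎

Theorem 1 has three further consequences.

**(1) Any number of subspaces.** The condition in (b) holds for all $d$ and $\xi$ when $p\le403$. In general it can be met by enlarging $\xi$, which preserves the hypotheses. So (3) and (4) hold for every $p$ once $\xi d$ in (5) is replaced by $\max(\xi d,(\log p)/6)$. For $s=\mathcal O(n)$, part (a) gives a root-mean-square error of $\mathcal O(\sqrt{(d+\log p)/m})$.

**(2) Prescribed clusters.** The computation in (b) needs only $\log|\mathcal P|\le6\xi dn$. Taking $|\mathcal P|=1$ shows that (3) and (4) hold unchanged, for every $p$, for minimizers whose clusters agree with a fixed partition, such as the true one.

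**(3) Fewer terms and hypotheses.** The mixed term $\sqrt{\xi dns}$ in (5) is unnecessary. The proof also never uses the sizes of the estimated clusters.

The next result shows that the condition in (b) cannot be removed, even if $C_1$ and $C_2$ may depend on all parameters other than $n$.

**Proposition 1.** *Fix $d\ge1$, $\xi>1$ and an integer $m\ge240^2\xi d$, and let $p=2^{m-1}$. For all sufficiently large multiples $n$ of $p$, there is an instance of the model, with $s=0$, $\alpha_1=\alpha_2=1/2$ and a fixed quantizer and noise law, such that the following holds with probability tending to one as $n\to\infty$. Every global minimizer of (2) obeys Assumption 1 and violates both (3) and (4).*

*Proof:* Take $K=2$, $\omega_1=0$ and $\Phi(x)=1/(1+e^{-x})$. Then $f_1(x)=\Phi(-x)$ and $f_2(x)=\Phi(x)$, so $L_\alpha=\Phi(1)$ and $\gamma_\alpha=\Phi(1)\Phi(-1)$. Therefore

$$U_\alpha=16.08(1+e)\sqrt{\xi d/m}<60/240=1/4.$$

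Choose $\delta\in(0,1/4]$ so small that $(2\Phi(\delta))^m<\xi$. Take $p$ distinct $d$-dimensional subspaces that together span $\mathbb R^m$. Form $L^*$ by choosing $n/p\ge m$ columns in general position in each subspace, and scale it so that $\|L^*\|_\infty=\delta$. Every column is a combination of $d$ others from its subspace, so this is an instance of the model with $r=m$.

Let $S_{ij}=2Y_{ij}-3\in\{-1,1\}$. Then $F(L)=-\sum_{ij}\log\Phi(S_{ij}L_{ij})$. The unique minimizer of this function over the whole box $\|L\|_\infty\le1/2$ is $S/2$.

The vectors in $\{-1,1\}^m$ lie on exactly $p$ lines through the origin. The columns of $S$ are independent, and each falls on a given one of these lines with probability between

$$(2\Phi(-\delta))^m/p>0\qquad\text{and}\qquad(2\Phi(\delta))^m/p<\xi/p.$$

These bounds and $p$ do not depend on $n$. By Chebyshev's inequality, with probability tending to one, every line receives between $m$ and $\xi n/p$ columns.

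On this event, each column of $S/2$ equals another column up to sign. Hence $S/2=(S/2)C$ for some $C$ with zero diagonal and one nonzero entry per column. The rank constraint is vacuous, so $S/2$ is feasible. Every global minimizer therefore has $\hat L=S/2$ and $\hat E=0$, and it obeys Assumption 1. However, each entry of $\hat L-L^*$ has absolute value at least $1/2-\delta\ge1/4>U_\alpha$. ∎

With $m=\lceil240^2\xi d\rceil$, this example has $\log p\le240^2\xi d$. So the condition in Theorem 1(b) is sharp up to its numerical constant. For every admissible $m$, the root-mean-square error in the example is at least $\frac14\sqrt{(\log p)/m}$. So the term $\log p$ in the corrected bound cannot be replaced by one of smaller order.

## IV. Conclusion and Discussions

The recovery bound of [10] follows, with its original constants, from a Taylor expansion and one Gaussian average when $\log p\le6\xi d$. For unrestricted $p$ that bound is false, and the same proof supplies the missing $\log p$ term. The counterexample uses exponentially many dependent subspaces. It does not decide whether the original bound holds for $\log p>6\xi d$ under an additional hypothesis, such as independence of the subspaces.

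## Appendix

### A. Lemma used in the proof of Theorem 1

**Lemma 1.** *Let $Z\in\mathbb R^{m\times n}$ have independent centered entries in $[-1,1]$. Let $X\in\mathbb R^{m\times n}$ be any fixed matrix, and let $\mathcal P$, $t$ and $H$ be as in (6). With probability at least $1-e^{-t}$,*

$$\langle Z,M-X\rangle\le\tfrac34\|M-X\|_F^2+H\qquad\text{for all }\pi\in\mathcal P\text{ and }M\in\mathcal M_\pi.$$

*Proof:* For each $\pi$, fix a point $X_\pi\in\mathcal M_\pi$ nearest to $X$ in the Frobenius norm. It does not depend on $Z$. Regard

$$\theta=(U_1,\dots,U_p,v_1,\dots,v_n),\qquad U_i\in\mathbb R^{m\times2d},\quad v_j\in\mathbb R^{2d},$$

as a vector in $\mathbb R^q$, where $q=2d(n+pm)$. Let $B_\pi(\theta)$ be the matrix whose $j$th column is $4U_{\pi(j)}v_j/\sqrt m$. With $g$ a standard Gaussian vector in $\mathbb R^q$ independent of $Z$, define

$$\varphi(A)=\langle Z,A\rangle-\tfrac12\|A\|_F^2,\qquad\psi_\pi(\theta)=\varphi\big(X_\pi-X+B_\pi(\theta)\big),\qquad W_\pi=\mathbb E_g\,e^{\psi_\pi(g)}.$$

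*Upper bound on $W_\pi$.* Convexity gives $\mathbb Ee^{aZ_{ij}}\le\cosh a\le e^{a^2/2}$ for real $a$. Thus $\mathbb E_Ze^{\varphi(A)}\le1$ for each fixed $A$, and so $\mathbb E_ZW_\pi\le1$. By Markov's inequality applied to $\sum_{\pi\in\mathcal P} W_\pi$, with probability at least $1-e^{-t}$,

$$\log W_\pi\le\log|\mathcal P|+t\qquad\text{for all }\pi\in\mathcal P. \tag{10}$$

*Lower bound on $W_\pi$.* Fix any $Z$, any $\pi\in\mathcal P$ and any $M\in\mathcal M_\pi$, and put $D=M-X$. The choice of $X_\pi$ gives $\|M-X_\pi\|_F\le2\|D\|_F$.

The columns of $M-X_\pi$ with label $i$ span a space of dimension at most $2d$. Let $U_i$ be $\sqrt m$ times an orthonormal basis of that space, padded with zero columns. Let $v_j$ be one quarter of the coordinate vector of the $j$th column in the corresponding orthonormal basis, padded with zeros. This defines $\theta$ with

$$B_\pi(\theta)=M-X_\pi,\qquad\|U_i\|_F^2\le2dm,\qquad\sum_j\|v_j\|^2\le\tfrac14\|D\|_F^2. \tag{11}$$

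Shifting and rescaling the variable in the integral defining $W_\pi$ gives

$$W_\pi=4^{-q}\,\mathbb E_g\exp\Big(\psi_\pi(\theta+g/4)-\tfrac12\|\theta+g/4\|^2+\tfrac12\|g\|^2\Big).$$

By Jensen's inequality, (11), and $\log4-\frac{15}{32}<\frac{15}{16}$,

$$\begin{aligned}\log W_\pi&\ge\mathbb E_g\psi_\pi(\theta+g/4)-\tfrac12\|\theta\|^2-q\big(\log4-\tfrac{15}{32}\big)\\&\ge\mathbb E_g\psi_\pi(\theta+g/4)-\tfrac18\|D\|_F^2-dpm-\tfrac{15}{8}d(n+pm).\end{aligned} \tag{12}$$

Write $g=(G_1,\dots,G_p,h_1,\dots,h_n)$. Then $X_\pi-X+B_\pi(\theta+g/4)=D+R$, where the $j$th column of $R$ is

$$\frac1{\sqrt m}\Big(G_iv_j+U_ih_j+\tfrac14G_ih_j\Big),\qquad i=\pi(j).$$

The three summands are centered and pairwise uncorrelated. The expected squared norm of this column is therefore

$$\|v_j\|^2+\frac{\|U_i\|_F^2}{m}+\frac d8\le\|v_j\|^2+\frac{17}{8}d.$$

Summing over $j$ and using (11), we obtain

$$\mathbb E_g\psi_\pi(\theta+g/4)=\varphi(D)-\tfrac12\mathbb E_g\|R\|_F^2\ge\langle Z,D\rangle-\tfrac58\|D\|_F^2-\tfrac{17}{16}dn. \tag{13}$$

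Together, (12) and (13) give

$$\langle Z,D\rangle\le\tfrac34\|D\|_F^2+\tfrac{47}{16}dn+\tfrac{23}{8}dpm+\log W_\pi.$$

Both $\frac{47}{16}$ and $\frac{23}{8}$ are less than $3$, so (10) completes the proof. ∎
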